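\documentclass[a4paper,10pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{\Large Bounded Processes and the Lavrentiev Gap in Driftless Infinite Horizon Optimal Control Problems with a Summable Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
We ask for which summable densities the restriction to bounded controls leaves the value of an infinite horizon problem unchanged.
The problems are driftless and autonomous apart from the density, and their trajectories are bounded.
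They may contain state constraints and boundary conditions at infinity.
For locally bounded densities which are positive almost everywhere the answer is complete:
a gap occurs for some problem if and only if the essential lower limit of the density vanishes on both sides of some positive time,
or to the right of the initial time.
In that case a scalar problem with a smooth integrand, strictly convex and superlinear in the control, already has a gap.
For arbitrary non-negative summable densities, a local one-sided $A_1$ condition excludes the gap.
In particular, a Weibull density never produces a gap if and only if its form parameter is at most $1$.
An example shows that an irregular unbounded density can produce a gap without having any zero. \\[2mm]
\textbf{Keywords.} Lavrentiev Phenomenon $\cdot$ Optimal Control $\cdot$ Infinite Horizon $\cdot$ Bounded Processes $\cdot$
Weibull Density $\cdot$ One-Sided Weights
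\end{abstract}

\section{Introduction}
Variational problems on the half-line entered mathematical economics with Ramsey \cite{Ramsey}.
Shortly before, Lavrentiev \cite{Lavrentiev} had found that the infimum of an integral functional may increase
when only functions with bounded derivative are admitted.
Polynomial examples are due to Mani\`a \cite{Mania} and to Ball \& Mizel \cite{BallMizel}.
On the other hand, Alberti \& Serra Cassano \cite{ASC} proved that autonomous integrands which are bounded on bounded sets have no such gap
(see \cite{Mariconda1} for two prescribed endpoints and \cite{CerfMariconda} for a survey).

Tauchnitz \cite{Tauchnitz} established a maximum principle for infinite horizon problems with two particular features.
The admissible processes are bounded,
and the integrand is weighted by an arbitrary summable density $\omega$, the model being the unbounded Weibull density.
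In this paper we ask how these features interact:
\emph{for which densities is nothing lost by admitting bounded controls only?}
We consider driftless autonomous data, so that the density is the only possible source of a gap.

For locally bounded densities which are positive almost everywhere, we show that a gap is possible exactly when $\omega$ has a two-sided zero
in the sense of Definition \ref{DefZero}.
The rate at which $\omega$ vanishes is irrelevant, and zeros approached from one side only are harmless at positive times.
Among the Weibull densities $t^{k-1}e^{-t^k}$, the unbounded ones ($k<1$) never produce a gap, whereas all those with $k>1$ do.
For general unbounded densities we obtain a sufficient condition and a necessary condition, but no characterization.

The closest earlier results concern integrands $\Psi(t,x)\Lambda(x,\dot x)$ on a compact interval.
Cellina, Ferriero \& Marchini \cite{CFM} and Mariconda \cite[Corollary 3.6]{Mariconda1} exclude the gap
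for factors $\Psi$ which are continuous in time and locally bounded from above and away from zero.
In \cite{Mariconda1} the function $\Lambda$ is more general than ours, and state constraints are treated in \cite{Mariconda2}.
Borowski et al.\ \cite{BBCLM} admit a discontinuous dependence on the independent variable under anti-jump conditions,
and Muckenhoupt weights are used for multi-phase integrands in \cite{NguyenTran}.
These results give sufficient conditions.
We know of no earlier characterization of the measurable time weights for which the theorem of Alberti \& Serra Cassano remains true.

Two ideas are borrowed from this literature.
We slow a trajectory down where it is fast and recover the lost time where it is slow, as in \cite{ASC,CFM,CerfMariconda}.
To this we add an average over the size of the delay, which leads to the one-sided $A_1$ condition of Sawyer \cite{Sawyer}.
Our counterexamples use state dependent speed limits.
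They are finite-valued versions of the constraint in an example of Alberti \cite[Example 3.4]{Mariconda1}.
The main new step is to use the zeros of $\omega$ to amplify an arbitrarily small delay into a delay of fixed size.

Section \ref{SecProblem} contains the problem and the main results, which are proved in Section \ref{SecProof}.
Section \ref{SecWeibull} discusses Weibull densities and the role of boundedness.
In Section \ref{SecFinite} we derive the corresponding characterization on a finite horizon.

\section{Problem Formulation and the Main Results} \label{SecProblem}
We write $\R_+=[0,\infty)$ and $z_+=\max\{z,0\}$.
The Lebesgue measure of a set $A$ is $|A|$, and its indicator function is $\chi_A$.
A \emph{density} is a non-negative Borel function $\omega\in L_1(\R_+,\R)$.
We study the problem
\begin{eqnarray}
&& \label{P1} J(x,u)=\int_0^\infty \omega(t) f\big(x(t),u(t)\big)\,dt\to\inf, \\
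&& \label{P2} \dot x(t)=\varphi\big(x(t),u(t)\big), \qquad u(t)\in U, \\
&& \label{P3} h_0\big(x(0)\big)=0,\qquad \lim_{t\to\infty}h_1\big(x(t)\big)=0, \\
&& \label{P4} g_j\big(x(t)\big)\le 0,\quad t\in\R_+,\quad j=1,\dots,l.
\end{eqnarray}
Here $f:\R^n\times\R^m\to\R$ is Borel measurable and bounded on bounded sets, and the mappings $h_0,h_1,g_j$ are arbitrary.
The problem is always assumed to be \emph{driftless}:
$\varphi:\R^n\times\R^m\to\R^n$ is continuous, $\emptyset\ne U\subseteq\R^m$, and
$$\lambda U\subseteq U,\qquad \varphi(x,\lambda u)=\lambda\varphi(x,u)\qquad\mbox{for all }\lambda\ge0.$$
This covers $\dot x=u$ and $\dot x=\sum_i u_i\varphi_i(x)$, also with sign conditions on the controls.
A drift would allow a clock $\dot y=1$, and with it every time dependent integrand, including that of Mani\`a.

\begin{definition}
The set $\mathscr A$ consists of all pairs $(x,u)$ satisfying (\ref{P2})--(\ref{P4}) such that
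$x$ is bounded and locally absolutely continuous, $u$ is locally summable, and $\omega f(x,u)$ is summable.
The set $\mathscr A_{adm}$ consists of those $(x,u)\in\mathscr A$ for which $u\in L_\infty(\R_+,U)$.
The density $\omega$ is \emph{gap-free} if
$$\inf_{\mathscr A}J=\inf_{\mathscr A_{adm}}J$$
holds in every driftless problem (\ref{P1})--(\ref{P4}).
\end{definition}

For $(x,u)\in\mathscr A_{adm}$ we have $x\in W^1_\infty(\R_+,\R^n)$.
Thus $\mathscr A_{adm}$ is the class of admissible processes of \cite{Tauchnitz}.

\begin{definition} \label{DefZero}
A time $t_0\ge0$ is a \emph{right zero} of $\omega$ if $\essinf_{(t_0,t_0+h)}\omega=0$ for every $h>0$.
\emph{Left zeros} $t_0>0$ are defined in the same way.
A \emph{two-sided zero} is a right zero which is also a left zero or equals $0$.
\end{definition}

\begin{definition}
The density satisfies \emph{condition} (A) if at every $a\in\R_+$ at least one of the following holds, with $b$ and $C$ depending on $a$:
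\begin{enumerate}
\item[(A$_+$)] there is $b>a$ with
$\displaystyle\frac1h\int_s^{s+h}\omega\,dt\le C\omega(s)$ for almost all $s\in(a,b)$ and all $0<h\le b-s$;
\item[(A$_-$)] there is $b\in[0,a)$ with
$\displaystyle\frac1h\int_{s-h}^{s}\omega\,dt\le C\omega(s)$ for almost all $s\in(b,a)$ and all $0<h\le s-b$.
\end{enumerate}
\end{definition}

\begin{theorem} \label{ThApprox}
Let the density $\omega$ satisfy condition {\rm(A)}, and consider a driftless problem (\ref{P1})--(\ref{P4}).
Let $(x,u)\in\mathscr A$, let $\varepsilon>0$, and let $\bar x:\R_+\to\R^n$ be a continuous function converging at infinity.
Then there is $(\tilde x,\tilde u)\in\mathscr A_{adm}$ such that $\tilde x$ is a reparametrization of $x$ and
$$|J(\tilde x,\tilde u)-J(x,u)|\le\varepsilon,\qquad \|\tilde x-\bar x\|_\infty\le\|x-\bar x\|_\infty+\varepsilon.$$
In particular, $\omega$ is gap-free.
\end{theorem}

Recall that a strong local minimizer is optimal among the processes whose trajectories are uniformly close to its own.
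The minimizers in the maximum principle of \cite{Tauchnitz} converge at infinity.
For such minimizers the choice $\bar x=x_*$ gives the following consequence.

\begin{corollary}
Under the assumptions of Theorem \ref{ThApprox}, let $(x_*,u_*)$ be a strong local minimizer in $\mathscr A_{adm}$ such that $x_*$ converges at infinity.
Then it is a strong local minimizer in $\mathscr A$.
\end{corollary}

For the converse it is enough to consider the scalar problem with free endpoint
\begin{equation} \label{Scalar}
\int_0^\infty\omega(t)f\big(x(t),u(t)\big)\,dt\to\inf,\qquad \dot x(t)=u(t)\in\R,\qquad x(0)=0.
\end{equation}
We call $f$ a \emph{Tonelli integrand} if $f\in C^\infty(\R^2)$, $f\ge0$, $f_{uu}>0$, and $f(x,u)/|u|\to\infty$ as $|u|\to\infty$, uniformly in $x$.

\begin{theorem} \label{ThGap}
Let the density $\omega$ be positive almost everywhere, let $t_0$ be a two-sided zero, and let $T>t_0$.
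Then there are a Tonelli integrand $f$ and an absolutely continuous function $\xi$, with $\xi(0)=0$ and constant on $[T,\infty)$, such that
\begin{equation} \label{Gap}
\int_0^\infty\omega f(\xi,\dot\xi)\,dt<1\le\int_0^T\omega f(x,\dot x)\,dt
\end{equation}
for every Lipschitz function $x:[0,T]\to\R$ with $x(0)=0$.
In particular, $\omega$ is not gap-free.
\end{theorem}

If such $f$ and $\xi$ exist, we say that $\omega$ \emph{produces a gap before} $T$.
The two theorems combine to a characterization.

\begin{theorem} \label{ThMain}
Let the density $\omega$ be positive almost everywhere.
Assume that $\omega$ is locally essentially bounded or, more generally, that on each side of each time (to the right of $0$)
there is an adjacent open interval on which $\omega$ is essentially bounded or monotone.
Then the following are equivalent:
\begin{enumerate}
\item[(a)] $\omega$ is gap-free;
\item[(b)] $\inf_{\mathscr A}J=\inf_{\mathscr A_{adm}}J$ in problem (\ref{Scalar}) for every Tonelli integrand;
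\item[(c)] $\omega$ has no two-sided zero;
\item[(d)] $\omega$ satisfies condition {\rm(A)}.
\end{enumerate}
\end{theorem}

\begin{example} \label{ExFirst}
\begin{enumerate}
\item[(1)] Every non-increasing density satisfies (A$_+$) with $C=1$ and is gap-free.
\item[(2)] Let $q_1,q_2,\dots$ enumerate the positive rationals.
The density $e^{-t}\sum_j2^{-j}|t-q_j|^{-1/2}$ is unbounded on every interval.
It is gap-free, because the functions $|t-q_j|^{-1/2}$ satisfy (A$_+$) with a common constant.
\item[(3)] The density $|t-1|e^{-t}$ is not gap-free.
It becomes gap-free if it is replaced by $e^{-t}$ on one side of $t=1$, although $1/\omega$ remains unbounded near $1$.
\item[(4)] The density $e^{-t}/\ln(e+1/t)$ is not gap-free.
On bounded intervals it belongs to every Muckenhoupt class $A_p$ with $p>1$.
So $A_1$ cannot be replaced by $A_p$ in Theorem \ref{ThApprox}.
\end{enumerate}
\end{example}

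\section{The Proof of the Main Results} \label{SecProof}
\subsection{Time Changes and Averaged Delays}
A \emph{time change} is a map $\tau(s)=\int_0^s r\,dt$, where $r$ is locally summable and bounded below by a positive constant.
It is a homeomorphism of $\R_+$, and both $\tau$ and $\tau^{-1}$ are locally absolutely continuous.
For $(x,u)\in\mathscr A$ we put
$$x^\tau=x\circ\tau^{-1},\qquad u^\tau=(u/r)\circ\tau^{-1}.$$
The control $u^\tau$ is locally summable.
Since the problem is driftless, the pair $(x^\tau,u^\tau)$ again satisfies (\ref{P2})--(\ref{P4}).
It belongs to $\mathscr A$ whenever the integral
\begin{equation} \label{Subst}
J(x^\tau,u^\tau)=\int_0^\infty\omega\big(\tau(s)\big)\,f\Big(x(s),\frac{u(s)}{r(s)}\Big)\,r(s)\,ds
\end{equation}
converges absolutely.
Neighborhoods are understood relative to $\R_+$.

\begin{lemma} \label{LemLocal}
Let {\rm(A$_+$)} or {\rm(A$_-$)} hold at $a$, let $c$ lie strictly between $a$ and $b$, and let $K$ be the compact interval with endpoints $a$ and $c$.
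For $(x,u)\in\mathscr A$ and $\varepsilon>0$ there is a time change $\tau$ with $r\ge1/2$ such that
$(x^\tau,u^\tau)\in\mathscr A$, the control $u^\tau$ is essentially bounded on a neighborhood of $K$, and
$$\sup_s|\tau(s)-s|\le\varepsilon,\qquad\|x^\tau-x\|_\infty\le\varepsilon,\qquad|J(x^\tau,u^\tau)-J(x,u)|\le\varepsilon.$$
\end{lemma}

\noindent\textbf{Proof.}
Assume (A$_+$).
Choose $c<c'<b'<b$ and $N\ge1$ such that $Q=\{s\in(c',b')\,|\,\|u(s)\|\le N\}$ has positive measure.
For $k\in\mathbb N$ let
$$S_k=\big((a-1/k,a)\cap\R_+\big)\cup\{s\in(a,c')\,|\,\|u(s)\|>k\},\qquad \ell_k=\int_{S_k}\|u\|\,ds.$$
Then $|S_k|\to0$ and $\ell_k\to0$.
For large $k$ we choose $Q_k\subseteq Q$ with $|Q_k|=4\ell_k$ and put
$$d_k(s)=\int_0^s\Big(\|u\|\chi_{S_k}-\frac14\chi_{Q_k}\Big)dt,\qquad \tau_{k,\lambda}(s)=s+\lambda d_k(s),\quad 1\le\lambda\le2.$$
Since $S_k$ lies to the left of $Q_k$, we have $0\le d_k\le\ell_k$.
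Moreover, $d_k=0$ outside $(a-1/k,b')$.
Each $\tau=\tau_{k,\lambda}$ is a time change with $r\ge1/2$.
The quantity $\|u\|/r$ is at most $1$ on $S_k$, at most $k$ on the rest of $(a,c')$, and at most $2N$ on $Q_k$.
As $\tau(c')\ge c'$, the control $u^\tau$ is essentially bounded on $(a-1/k,c')\cap\R_+$.
The first two estimates of the lemma hold for large $k$, because $x$ is uniformly continuous on $[0,b']$.

It remains to compare the costs.
Put $F=f(x,u)$ and $M_k=S_k\cup Q_k$.
Then $|\tau(M_k)|=\int_{M_k}r\,ds=|M_k|\to0$.
On $\tau(M_k)$ the function $f(x^\tau,u^\tau)$ has a bound independent of $k$ and $\lambda$.
Hence the contributions of $M_k$ to (\ref{Subst}) and to $J(x,u)$ tend to zero, uniformly in $\lambda$.
Outside $M_k$ we have $r=1$, so the remaining contributions differ by at most
$$E_k(\lambda)=\int_a^{b'}\big|\omega\big(s+\lambda d_k(s)\big)-\omega(s)\big|\,|F(s)|\,ds.$$
We average over $\lambda$.
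Let $s\in(a,b')$ and $d=d_k(s)>0$. Then $s+2d=\tau_{k,2}(s)\le b'$.
For almost all such $s$, condition (A$_+$) gives
$$\int_1^2|\omega(s+\lambda d)-\omega(s)|\,d\lambda\le\frac1d\int_s^{s+2d}|\omega(t)-\omega(s)|\,dt\le2(C+1)\,\omega(s).$$
If $d_k(s)=0$, the left-hand side vanishes.
By the first inequality, the left-hand side tends to zero as $k\to\infty$ at every Lebesgue point $s$ of $\omega$.
Since $\omega F$ is summable, Fubini's theorem and dominated convergence yield $\int_1^2E_k(\lambda)\,d\lambda\to0$.
Thus $E_k(\lambda_k)\to0$ for suitable $\lambda_k\in[1,2]$, and $\tau_{k,\lambda_k}$ has the required properties for large $k$.

Under (A$_-$) we take $b<b'<c'<c$, define $Q$ inside $(b',c')$, and put
$$S_k=(a,a+1/k)\cup\{s\in(c',a)\,|\,\|u(s)\|>k\}.$$
The same formula for $d_k$ now gives $-\ell_k\le d_k\le0$, and the argument applies with averages to the left of $s$. \hfill$\square$

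\subsection{The Approximation by Bounded Processes} \label{SecApprox}
\textbf{Proof of Theorem \ref{ThApprox}.}
We first treat the tail.
For $T>0$, the time change with $r=1+\|u\|\chi_{[T,\infty)}$ yields a process $(x_0,u_0)\in\mathscr A$
which agrees with $(x,u)$ on $[0,T)$ and satisfies $\|u_0\|\le1$ afterwards.
With a constant $C_0$ independent of $T$ we have
\begin{eqnarray*}
|J(x_0,u_0)-J(x,u)| &\le& \int_T^\infty\omega\big(|f(x,u)|+C_0\big)\,dt, \\
\|x_0-\bar x\|_\infty &\le& \|x-\bar x\|_\infty+\sup_{s,t\ge T}\|\bar x(s)-\bar x(t)\|.
\end{eqnarray*}
We fix $T$ such that both errors are at most $\varepsilon/2$.

Condition (A) provides for every $a\in\R_+$ an interval $K$ as in Lemma \ref{LemLocal}, with endpoint $a$.
Let $O$ be the union of the corresponding open intervals.
Countably many of them cover $O$.
Every point of $\R_+\setminus O$ is an endpoint of a component of $O$, so $\R_+\setminus O$ is countable.
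Hence a sequence $K_1,K_2,\dots$ of these compact intervals covers $\R_+$.

We construct processes $(x_j,u_j)\in\mathscr A$, closed sets $N_j$ and numbers $\eta_j>0$ such that
$u_j$ is essentially bounded on the $\eta_j$-neighborhood of $N_j$.
We start with $N_0=[T+1,\infty)$ and $\eta_0=1$.
Given step $j-1$, apply Lemma \ref{LemLocal} to $(x_{j-1},u_{j-1})$ and $K_j$ with accuracy $\min\{\varepsilon2^{-j-1},\eta_{j-1}/2\}$,
and call the result $(x_j,u_j)$.
Since $\|u_j(t)\|\le2\|u_{j-1}(\tau^{-1}(t))\|$, the control $u_j$ is essentially bounded on the $\eta_{j-1}/2$-neighborhood of $N_{j-1}$.
It is also essentially bounded near $K_j$.
So we may take for $N_j$ the union of $N_{j-1}$ and a small closed neighborhood of $K_j$, with a sufficiently small $\eta_j$.

The interiors of the sets $N_j$ increase and cover $\R_+$.
By compactness of $[0,T+1]$ we have $N_j=\R_+$ for some $j$.
Then $(x_j,u_j)\in\mathscr A_{adm}$, and the accumulated errors are at most $\varepsilon$. \hfill$\square$

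\subsection{The Construction of the Integrand}
In this and the next two subsections, $\omega$ is positive almost everywhere.
The problem is scalar, and the letters $n,m$ no longer denote dimensions.
We first show that a finite integrand can enforce a speed limit up to a prescribed error, however small $\omega$ may be.

\begin{lemma} \label{LemLimit}
For $T,\varepsilon>0$ there is a convex function $\theta\in C^\infty(\R)$, vanishing on $(-\infty,0]$, such that for every measurable function $z$
$$\int_0^T\omega\,\theta(z)\,dt\le1\quad\Longrightarrow\quad\int_0^Tz_+\,dt\le\varepsilon.$$
\end{lemma}

\noindent\textbf{Proof.}
Let $\eta>0$.
For $k=0,1,\dots$ choose $m_k>0$ such that $A_k=\{t\in[0,T]\,|\,\omega(t)<m_k\}$ satisfies $|A_k|\le\eta4^{-k}$.
Let $\zeta$ be smooth, convex, zero on $(-\infty,0]$ and positive elsewhere.
For sufficiently large $c_k>0$, the locally finite sum $\theta(z)=\sum_kc_k\zeta(z-\eta2^{k-1})$ satisfies
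$\theta(z)\ge z/(\eta m_k)$ on $[\eta2^k,\eta2^{k+1}]$.
Therefore
$$z_+\le\eta+\eta\,\omega(t)\theta(z)+\sum_k\eta2^{k+1}\chi_{A_k}(t)\qquad\mbox{for all }z\in\R,\ t\in[0,T].$$
Integration gives the bound $\eta T+\eta+4\eta^2$, which is at most $\varepsilon$ for small $\eta$. \hfill$\square$

\medskip
The integrand will describe a road divided into sections.
On the $i$-th section, speeds above $\sigma_i$ are charged at the rate $a_i$, and speeds above $v_i$ are practically forbidden.

\begin{definition}
Let $0<T_1<T_2$.
A \emph{road} consists of countably many disjoint non-empty open sets $I_i\subseteq(0,T_1)$, the \emph{sections}, which cover $(0,T_1)$ up to a null set,
and of numbers $1\le\sigma_i\le v_i$, $a_i\ge0$, $\varepsilon_i>0$.
We require that only finitely many $\sigma_i$ lie below any given bound, and that
\begin{equation} \label{RoadSum}
\sum_iv_i\int_{I_i}(1+\omega)\,dt<\infty.
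\end{equation}
Let $\xi:[0,T_1]\to\R$ be the absolutely continuous function with $\xi(0)=0$ and $\dot\xi=v_i$ on $I_i$, and put $X_i=\xi(I_i)$.
The \emph{price} of the road is
$$\Theta=\sum_ia_iv_i\int_{I_i}\omega\,dt.$$
A \emph{passage} is a non-decreasing Lipschitz function $y:[0,T_2]\to\R$ with $y(0)=0$ and $y(T_2)>\xi(T_1)$ such that the sets $D_i=y^{-1}(X_i)$ satisfy
\begin{eqnarray}
&& \label{Pass1} \int_{D_i}(\dot y-v_i)_+\,dt\le\varepsilon_i, \\
&& \label{Pass2} \int_{D_i\cap\{\omega\ge m\}}(\dot y-\sigma_i)_+\,dt\le\frac1{a_im}+\varepsilon_i\qquad\mbox{whenever }a_i>0,\ m>0.
\end{eqnarray}
\end{definition}

The function $\xi$ is strictly increasing, so the sets $X_i$ are open and disjoint, with $|X_i|=v_i|I_i|$.
We use repeatedly that $\int_{y^{-1}(B)}\dot y\,dt=|B|$ for every Borel subset $B$ of the range of a non-decreasing Lipschitz function $y$.

\begin{lemma} \label{LemRoad}
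Suppose that a road has no passage and that
\begin{equation} \label{Price}
\Theta<\int_{T_1}^{T_2}\omega\,dt\Big/\int_0^{T_2}\omega\,dt.
\end{equation}
Then $\omega$ produces a gap before every $T\ge T_2$.
\end{lemma}

\noindent\textbf{Proof.}
Put $B=1/\int_0^{T_2}\omega\,dt$.
By (\ref{Price}) there is $0<\eta<T_2-T_1$ with $\Theta+B\int_0^{T_1+\eta}\omega\,dt<1$.
We continue $\xi$ with speed $1$ on $[T_1,T_1+\eta]$ and as a constant afterwards.
We choose the following smooth functions:
\begin{enumerate}
\item[--] a non-increasing $\gamma$ with $\gamma=B$ on $(-\infty,\xi(T_1)]$ and $\gamma=0$ on $[\xi(T_1)+\eta,\infty)$;
\item[--] $\psi_i:\R\to[0,1]$ with compact support in $X_i$ and $|X_i\setminus\{\psi_i=1\}|\le\varepsilon_i/2$;
\item[--] a convex $\pi$ with $z_+\le\pi(z)\le(z+1)_+$, obtained by mollifying $z_+$;
\item[--] $\theta_i$ according to Lemma \ref{LemLimit} for $T_2$ and $\varepsilon_i/2$.
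\end{enumerate}
Define
$$f_0(x,u)=\gamma(x)+\sum_i\psi_i(x)\big[a_i\pi(u-\sigma_i)+\theta_i(u-v_i)\big].$$
The $i$-th term vanishes for $u\le\sigma_i-1$, so the sum is locally finite.
Thus $f_0$ is smooth and convex in $u$, and $f_0(x,u)\ge f_0(x,0)=\gamma(x)\ge0$.
Since $\pi(v_i-\sigma_i)\le v_i$ and $\theta_i(0)=0$, we have
$$\int_0^\infty\omega f_0(\xi,\dot\xi)\,dt\le B\int_0^{T_1+\eta}\omega\,dt+\Theta<1.$$

Suppose that $x$ is Lipschitz, $x(0)=0$, and $\int_0^{T_2}\omega f_0(x,\dot x)\,dt<1$.
The function $y(t)=\max_{s\le t}x(s)$ is non-decreasing and Lipschitz.
Almost everywhere, either $\dot y=0$ or $(y,\dot y)=(x,\dot x)$.
As $\gamma(y)\le\gamma(x)$, it follows that $f_0(y,\dot y)\le f_0(x,\dot x)$, and hence
\begin{equation} \label{Cheap}
\int_0^{T_2}\omega f_0(y,\dot y)\,dt<1.
\end{equation}
By the choice of $B$ this forces $y(T_2)>\xi(T_1)$.
Let $D_i'=\{t\in[0,T_2]\,|\,\psi_i(y(t))=1\}$. Then $\int_{D_i\setminus D_i'}\dot y\,dt\le\varepsilon_i/2$.
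By (\ref{Cheap}), Lemma \ref{LemLimit} applies to $z=(\dot y-v_i)\chi_{D_i'}$ and gives (\ref{Pass1}).
Also by (\ref{Cheap}), we have $a_im\int_{D_i'\cap\{\omega\ge m\}}(\dot y-\sigma_i)_+\,dt\le1$, which gives (\ref{Pass2}).
So $y$ is a passage, contrary to the assumption.
This proves (\ref{Gap}) for $f_0$.

Finally, $\omega\dot\xi$ is summable by (\ref{RoadSum}).
Choose $1\le n_k\to\infty$ with $\int_0^\infty\omega\,(\dot\xi-n_k+1)_+\,dt\le2^{-k}$ and put
$$\vartheta(u)=\sqrt{1+u^2}+\sum_{k\ge1}\big[\pi(u-n_k)+\pi(-u-n_k)\big].$$
This function is smooth and superlinear, $\vartheta''>0$, and $\omega\,\vartheta(\dot\xi)$ is summable.
For small $\kappa>0$, the function $f=f_0+\kappa\vartheta$ is a Tonelli integrand satisfying (\ref{Gap}). \hfill$\square$

\subsection{The Amplification of Delays}
A Lipschitz function necessarily loses time against $\xi$ near a point where $\dot\xi$ tends to infinity.
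We now arrange that any such loss makes it miss a short period in which $\omega$ is small.
This causes a larger delay, which makes it miss the next such period, and so on.

\begin{definition}
A \emph{right ladder} at $t_0$ consists of intervals $R_n=(\alpha_n,\beta_n)$, the \emph{rungs}, and of numbers $\delta_n,m_n>0$, $n\ge1$, such that
$$\beta_{n+1}<\alpha_n,\quad\alpha_n\to t_0,\quad|R_n|\le\delta_n,\quad\sum_nn\delta_n<\infty,\quad w_n:=\frac1{|R_n|}\int_{R_n}\omega\,dt\le1,$$
and $\omega\ge m_n$ almost everywhere on the \emph{window} $W_n=(\alpha_n+\delta_{n+1}/2,\ \beta_n+\delta_n)$.
We put $q=\sum_nw_n/m_n$.

A \emph{left ladder} at $t_0>0$ is the mirror image, written with primes.
Its rungs satisfy $\alpha_1'>0$, $\beta_n'<\alpha_{n+1}'$ and $\beta_n'\to t_0$,
and its windows are $W_n'=(\alpha_n'-\delta_n',\ \beta_n'-\delta_{n+1}'/2)\subset\R_+$.
\end{definition}

\begin{lemma} \label{LemLadder}
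Let a right ladder at $t_0$ be given and, if $t_0>0$, also a left ladder. Put $q'=0$ if $t_0=0$.
If
\begin{equation} \label{LadderPrice}
2(q+q')<\int_{\beta_1}^{\beta_1+\delta_1}\omega\,dt\Big/\int_0^{\beta_1+\delta_1}\omega\,dt,
\end{equation}
then $\omega$ produces a gap before every $T\ge\beta_1+\delta_1$.
\end{lemma}

\noindent\textbf{Proof.}
Let $T_1=\beta_1$, $T_2=\beta_1+\delta_1$ and $\ell_n=8n\delta_n$.
We define a road by the following table.
$$\begin{array}{l|cccc}
\mbox{section} & \sigma & v & a & \varepsilon \\ \hline
\mbox{rung } R_n & n & \ell_n/|R_n| & 2/(m_n\ell_n) & \ell_n/8 \\
\mbox{link } (\beta_{n+1},\alpha_n) & c_n & c_n & 0 & \delta_{n+1}/2 \\
(0,\alpha_1'),\mbox{ if }t_0>0 & 1 & 1 & 0 & \delta_1'/2
\end{array}$$
If $t_0>0$, the rungs $R_n'$ and the links $(\beta_n',\alpha_{n+1}')$ receive the corresponding primed data.
The speed on $R_n$ is at least $8n$, and $R_n$ contributes at most $2\ell_n$ to (\ref{RoadSum}).
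We let $c_n,c_n'\ge1$ tend to infinity so slowly that (\ref{RoadSum}) holds.
The price is $\Theta=2(q+q')$.
By Lemma \ref{LemRoad} it suffices to show that there is no passage.

Suppose that $y$ is a passage with Lipschitz constant $L$.
For $0\le s\le T_1$ let $\tau(s)$ be the first time at which $y$ reaches $\xi(s)$, and let $d(s)=\tau(s)-s$ be the delay.
Then $d(0)=0$ and $d(\beta_1)<\delta_1$.
For a section $(s,s')$ with data $v,\varepsilon$, the corresponding set $D$ lies in $(\tau(s),\tau(s'))$.
So (\ref{Pass1}) gives $v(s'-s)\le v(\tau(s')-\tau(s))+\varepsilon$.
As $v\ge1$, we obtain
\begin{equation} \label{NoCatch}
d(s')\ge d(s)-\varepsilon.
\end{equation}
Moreover, no rung is crossed within its window.
Indeed, $|W_n|\le2\delta_n$. If $(\tau(\alpha_n),\tau(\beta_n))\subseteq W_n$, then (\ref{Pass2}) would give
$$\ell_n=\int_D\dot y\,dt\le n|W_n|+\frac{\ell_n}2+\frac{\ell_n}8\le\frac78\ell_n.$$
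The same holds for the left ladder.
Applying (\ref{NoCatch}) to a link and then this observation to the adjacent rung, we find
\begin{eqnarray}
\label{StepRight} d(\beta_{n+1})\ge\delta_{n+1} &\Longrightarrow& d(\alpha_n)\ge\delta_{n+1}/2\ \Longrightarrow\ d(\beta_n)\ge\delta_n, \\
\label{StepLeft} d(\alpha_{n+1}')\le-\delta_{n+1}' &\Longrightarrow& d(\beta_n')\le-\delta_{n+1}'/2\ \Longrightarrow\ d(\alpha_n')\le-\delta_n'.
\end{eqnarray}
Let $n\ge L$ be so large that $\dot\xi\ge2L$ almost everywhere on $(t_0,\beta_n)$.
With $\Lambda=\xi(\beta_n)-\xi(t_0)\ge\ell_n$ we get
$$d(\beta_n)-d(t_0)\ge\frac\Lambda L-\frac\Lambda{2L}\ge\frac{\ell_n}{2L}\ge\delta_n.$$
If $d(t_0)\ge0$, then (\ref{StepRight}) leads to the contradiction $d(\beta_1)\ge\delta_1$.
So $d(t_0)<0$, and in particular $t_0>0$.
The same estimate gives $d(t_0)-d(\alpha_n')\ge\delta_n'$ for large $n$.
Now (\ref{StepLeft}) yields $d(\alpha_1')\le-\delta_1'$.
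This contradicts (\ref{NoCatch}) for the section $(0,\alpha_1')$. \hfill$\square$

\subsection{Zeros Filling an Interval}
Let $Z$ be the set of all left or right zeros.
Its complement consists of the times near which $\omega$ has a positive essential lower bound.
Hence $Z$ is closed, and $\omega$ has such a bound on every compact set disjoint from $Z$.
Centering intervals at a Lebesgue point where $\omega<w$, we see the following.
\begin{enumerate}
\item[($*$)] If $\essinf_I\omega=0$ on an open interval $I$ and $w>0$,
then $I$ contains closed intervals of every sufficiently small length on which the mean of $\omega$ is at most $w$.
\end{enumerate}
Although $\omega>0$ almost everywhere, $Z$ may contain an interval.
Such an interval contains no windows, and a different construction is needed.
We interlace each section so finely with the next one that a slow crossing of the latter forces a slow crossing of the former.

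\begin{lemma} \label{LemDense}
If $Z$ contains a non-empty interval $(\alpha,T_1)$, then $\omega$ produces a gap before every $T>T_1$.
\end{lemma}

\noindent\textbf{Proof.}
\emph{The constants.}
Let $T_2=T$. For $n\ge1$ put
$$\ell_n=2^{3-n}T,\qquad\eta_n=\frac{4^{-n}}{10},\qquad s_n=\frac{\eta_n\ell_{n+1}}{4(n+1)}.$$
Choose $m_n>0$ such that $S_n=\{t\in[0,T]\,|\,\omega(t)<m_n\}$ satisfies $|S_n|<s_n$, and put
$$\sigma_n=n,\qquad a_n=\frac2{\eta_n\ell_nm_n},\qquad\varepsilon_n=\frac{\eta_n\ell_n}3.$$
Choose $0<w_n\le1$ such that $\sum_n2a_n\ell_nw_n$ is smaller than the right-hand side of (\ref{Price}).

\emph{The road.}
We construct sets $E_1\supset E_2\supset\dots$ in $(\alpha,T_1)$ with $|E_n|\le\ell_n/n$.
Each $E_n$ is a union of $P_n$ disjoint closed intervals of equal length, and on each of them the mean of $\omega$ is at most $w_n$.
By ($*$) we can start with a single interval $E_1$.

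Let $E_n$ be given.
Take an open superset of $S_n$ of measure less than $s_n$ and keep sufficiently many of its components.
This gives a union $\tilde S_n$ of finitely many, say $K_n$, open intervals with
$$|\tilde S_n|\le s_n,\qquad|S_n\setminus\tilde S_n|\le\eta_n|E_n|/2.$$
Divide every interval of $E_n$ into the same number of equal \emph{cells}, so that the total number $P_{n+1}$ of cells is at least $2K_n/\eta_n$.
By ($*$) we choose in the interior of each cell one closed interval with mean at most $w_{n+1}$.
We give these intervals a common length, at most half the length of a cell and so small that their union $E_{n+1}$ has measure at most $\ell_{n+1}/(n+1)$.

The sections are $I_n=(\operatorname{int}E_n)\setminus E_{n+1}$ with $v_n=\ell_n/|I_n|$ for $n\ge1$,
and $I_0=(0,T_1)\setminus E_1$ with $\sigma_0=v_0=\varepsilon_0=1$, $a_0=0$.
For $n\ge1$ we have
$$|X_n|=\ell_n,\qquad n\le v_n\le\frac{2\ell_n}{|E_n|},\qquad v_n\int_{I_n}\omega\,dt\le2\ell_nw_n.$$
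So these data form a road satisfying (\ref{Price}).
By construction, every cell $C$ of $E_n$ satisfies
\begin{equation} \label{Share}
|\xi(C)\cap X_n|=\frac{\ell_n}{P_{n+1}},\qquad|\xi(C)\cap X_{n+1}|=\frac{\ell_{n+1}}{P_{n+1}}.
\end{equation}

\emph{There is no passage.}
Suppose that $y$ is one. For $n\ge1$ let
$$H_n=\{t\in D_n\,|\,\dot y(t)>2n\},\qquad\kappa_n=\frac1{\ell_n}\int_{H_n}\dot y\,dt.$$
Thus $\kappa_n$ is the proportion of $X_n$ which is covered at speed above $2n$.
We claim that
\begin{equation} \label{Recursion}
\kappa_n\le2\kappa_{n+1}+5\eta_n.
\end{equation}
On $H_n$ we have $\dot y\le2(\dot y-n)$.
Using (\ref{Pass2}) outside $S_n$ and (\ref{Pass1}) on $S_n\setminus\tilde S_n$, we obtain
\begin{equation} \label{Outside}
\int_{H_n\setminus\tilde S_n}\dot y\,dt\le\Big(\frac2{a_nm_n}+2\varepsilon_n\Big)+\big(v_n|S_n\setminus\tilde S_n|+\varepsilon_n\big)\le3\eta_n\ell_n.
\end{equation}
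To each cell $C$ of $E_n$ we assign its crossing interval $y^{-1}(\xi(\operatorname{int}C))$.
These open intervals are disjoint, and we count those which meet $\tilde S_n$.
Call $C$ \emph{fast} if more than half of $\xi(C)\cap X_{n+1}$ is covered during $H_{n+1}$.
By (\ref{Share}) there are at most $2\kappa_{n+1}P_{n+1}$ fast cells.
In any other cell, a length of at least $\ell_{n+1}/(2P_{n+1})$ is covered at speed at most $2(n+1)$.
Its crossing interval therefore has length at least
$$\frac{\ell_{n+1}}{4(n+1)P_{n+1}}=\frac{s_n}{\eta_nP_{n+1}}.$$
At most $\eta_nP_{n+1}$ such intervals are contained in $\tilde S_n$.
Finally, a crossing interval which meets $\tilde S_n$ without being contained in it contains a boundary point of $\tilde S_n$.
There are at most $2K_n\le\eta_nP_{n+1}$ of these.
Altogether, (\ref{Share}) gives
$$\int_{H_n\cap\tilde S_n}\dot y\,dt\le(2\kappa_{n+1}+2\eta_n)\,\ell_n.$$
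Together with (\ref{Outside}) this proves (\ref{Recursion}).

Since $y$ is Lipschitz, $\kappa_n=0$ for large $n$.
Hence $\kappa_1\le5\sum_{n\ge1}2^{n-1}\eta_n=1/4$.
So $y$ covers a length of at least $3\ell_1/4=3T$ at speed at most $2$, which is impossible within $[0,T]$.
Lemma \ref{LemRoad} now applies. \hfill$\square$

\subsection{Completion of the Proof} \label{SecCompletion}
\textbf{Proof of Theorem \ref{ThGap}.}
By Lemma \ref{LemDense} we may assume that $Z\cap[0,T)$ contains no interval.
We construct a right ladder at $t_0$.

If some interval $(t_0,t_0+h)$ is disjoint from $Z$, put $z_n=t_0$ for all $n$.
Otherwise $Z$ accumulates at $t_0$ from the right.
Since $Z$ is closed and has no interior there, we then find points $T>z_1>z_2>\dots$ of $Z$ with $z_n\to t_0$,
each of which is the left endpoint of a component of $\R_+\setminus Z$.
In both cases we choose a decreasing sequence $0<\delta_n\le2^{-n}$ with $z_1+2\delta_1<T$ and $(z_n,z_n+2\delta_n]\cap Z=\emptyset$.
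Then
$$m_n=\essinf_{[z_n+\delta_{n+1}/4,\ z_n+2\delta_n]}\omega>0.$$
Let $0<\eta<1$.
By ($*$) there are intervals $R_n=(\alpha_n,\beta_n)$ with $\alpha_n>t_0$, contained in the $\eta\delta_{n+1}/4$-neighborhood of $z_n$, such that
$w_n\le\eta2^{-n}\min\{1,m_n\}$.
We can arrange $\beta_{n+1}<\alpha_n$.
In the first case we choose $R_{n+1}$ with closure in $(t_0,\alpha_n)$, which is possible because $t_0$ is a right zero.
In the second case we choose the rungs in disjoint closed intervals centered at the points $z_n$.

We have $|R_n|\le\delta_n$ and $W_n\subseteq[z_n+\delta_{n+1}/4,\ z_n+2\delta_n]$.
So this is a right ladder with $q\le\eta$ and $\beta_1+\delta_1<T$.
If $t_0>0$, then $t_0$ is also a left zero, and the mirrored construction gives a left ladder with $q'\le\eta$.
As $\eta\to0$, the number $\delta_1$ stays fixed and $\beta_1\to z_1$.
The right-hand side of (\ref{LadderPrice}) therefore has a positive limit, and Lemma \ref{LemLadder} applies for small $\eta$. \hfill$\square$

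\medskip\noindent
\textbf{Proof of Theorem \ref{ThMain}.}
Theorem \ref{ThApprox} gives (d)$\Rightarrow$(a), the implication (a)$\Rightarrow$(b) is trivial, and Theorem \ref{ThGap} gives (b)$\Rightarrow$(c).
Assume (c) and let $a\in\R_+$.
Suppose first that $a$ is not a right zero.
Then there is an interval $(a,b)$ on which $\omega\ge m>0$ almost everywhere and on which $\omega$ is essentially bounded or monotone.
After shrinking the interval, either $\omega\le M$ almost everywhere or $\omega$ is non-increasing.
So (A$_+$) holds with $C=M/m$ or $C=1$.
If $a$ is a right zero, then $a>0$ and $a$ is not a left zero, and (A$_-$) follows in the same way. \hfill$\square$

\section{Weibull Densities and the Role of Boundedness} \label{SecWeibull}
\begin{corollary}
The density $\omega(t)=t^{k-1}e^{-t^k}$, $k>0$, is gap-free if and only if $k\le1$.
For $k>1$, problem (\ref{Scalar}) has a gap for some Tonelli integrand with $\inf f_{uu}>0$.
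\end{corollary}

\noindent\textbf{Proof.}
For $k\le1$ the density is decreasing, and Example \ref{ExFirst}\,(1) applies.
For $k>1$ and $0<\eta<1$ we take
$$R_n=\Big(\eta2^{-n},\ \frac32\eta2^{-n}\Big),\qquad\delta_n=n^{2/(k-1)}2^{-n}.$$
The windows lie in a fixed bounded interval, and $W_n$ lies to the right of $\delta_{n+1}/2$.
So we may take $m_n=c\,n^22^{-n(k-1)}$ with $c>0$ independent of $n$ and $\eta$.
Since $w_n\le(2\eta2^{-n})^{k-1}$, this is a right ladder at $0$ with $q=O(\eta^{k-1})$.
The right-hand side of (\ref{LadderPrice}) tends to $1$ as $\eta\to0$, so Lemma \ref{LemLadder} applies for small $\eta$.
In its proof we may choose $c_n=n$.
Then the speeds grow polynomially in $n$ on sections of exponentially small length, and $\omega\dot\xi^2$ is summable.
Hence $\vartheta(u)=u^2$ can be used in the last step of the proof of Lemma \ref{LemRoad}. \hfill$\square$

\medskip
The next example shows that the assumption ``bounded or monotone'' cannot be removed from Theorem \ref{ThMain}.

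\begin{example} \label{ExUnbounded}
Let $G=\bigcup_{j\ge1}\big(4^{-j},\frac{17}{16}4^{-j}\big)$.
We modify the Weibull density with $k=1/2$ on $G$:
$$\omega(t)=1\quad\mbox{for }t\in G,\qquad\omega(t)=t^{-1/2}e^{-\sqrt t}\quad\mbox{for }t\in(0,\infty)\setminus G.$$
On $(0,1)$ we have $e^{-1}\le\omega(t)\le t^{-1/2}$, and $\omega$ has no left or right zero at all.
For $N\in\mathbb N$ put $\delta_n=4^{-N-n}$ and $R_n=\big(\delta_n,\frac{17}{16}\delta_n\big)$.
The window $W_n=\big(\frac98\delta_n,\frac{33}{16}\delta_n\big)$ is disjoint from $G$.
We obtain a right ladder at $0$ with
$$w_n=1,\qquad m_n=e^{-1}(3\delta_n)^{-1/2},\qquad q=e\sqrt3\;2^{-N}.$$
The right-hand side of (\ref{LadderPrice}) is at least $m_1|W_1|/(2\sqrt{3\delta_1})=5/(32e)$.
So Lemma \ref{LemLadder} applies for large $N$, and $\omega$ is not gap-free.
\end{example}

\section{The Finite Horizon} \label{SecFinite}
The proofs also settle the classical problem with two prescribed endpoints,
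\begin{equation} \label{Finite}
\int_0^T\omega(t)f\big(x(t),\dot x(t)\big)\,dt\to\inf,\qquad x(0)=x_0,\quad x(T)=x_1.
\end{equation}
Here $x$ takes values in $\R^n$, and $f$ is Borel measurable and bounded on bounded sets.
We compare the infimum over Lipschitz functions with the infimum over absolutely continuous functions for which the integrand is summable.

\begin{theorem}
Let $\omega\in L_\infty(0,T)$ be positive almost everywhere.
The two infima in (\ref{Finite}) coincide for all $n$, $f$, $x_0$, $x_1$ if and only if
$0$ is not a right zero, $T$ is not a left zero, and no point of $(0,T)$ is both a left and a right zero.
\end{theorem}

\noindent\textbf{Proof.}
Extend $\omega$ by $e^{-t}$ to $t>T$.
If there is a two-sided zero $t_0\in[0,T)$, then (\ref{Gap}) gives a gap with $x_0=0$ and $x_1=\xi(T)$.
If $T$ is a left zero, we apply this to the weight $\omega(T-t)$ and reverse time, which replaces $f(x,u)$ by $f(x,-u)$.

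Conversely, let the three conditions hold.
As in the proof of Theorem \ref{ThMain}, every $a\in[0,T]$ satisfies (A$_+$) or (A$_-$) with $b\in[0,T]$.
Extend a given trajectory as a constant beyond $T$, so that $u=\dot x$ vanishes there.
Then the functions $d_k$ in Lemma \ref{LemLocal} vanish on $[T,\infty)$.
The time changes thus preserve both boundary values, and the control still vanishes beyond $T$.
The covering argument of Section \ref{SecApprox}, applied to $[0,T]$ and without the tail step,
yields Lipschitz functions whose cost is arbitrarily close to the given one. \hfill$\square$

\medskip
For bounded positive weights depending on time alone and for the integrands in (\ref{Finite}),
this replaces the continuity and the positive lower bound required in \cite{CFM,Mariconda1} by a necessary and sufficient condition.

\section{Conclusions}
In driftless autonomous problems with bounded trajectories, the density decides whether the restriction to bounded controls can change the optimal value.
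Under condition (A) it cannot, whatever the state constraints and the boundary conditions at infinity.
This justifies the class of admissible processes of \cite{Tauchnitz}, within these problems,
for all non-increasing densities and in particular for the unbounded Weibull densities.
For densities which are positive almost everywhere, a single two-sided zero produces a gap,
and for locally bounded ones it is the only obstruction.

We have not characterized the gap-free densities which are neither bounded nor monotone on some side of some time.
Example \ref{ExUnbounded} shows that a criterion for them must take into account how deeply the density dips relative to its nearby values,
and not only where it vanishes.

\end{document}
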